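\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcU}{\mathcal U}
\newcommand{\slo}{\underline\sigma}
\newcommand{\shi}{\overline\sigma}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\esssup}{\mathop{\rm ess\,sup}}
\newcommand{\essinf}{\mathop{\rm ess\,inf}}

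\begin{document}

\title{Zero-sum Games of Impulse Versus Continuous Control May Have No Value When the Fixed Cost Vanishes at a Single Instant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under standard assumptions, a zero-sum stochastic differential game between an impulse controller and a continuous controller has a value if every intervention costs at least some $\delta>0$. We show that this lower bound cannot be dropped, even with smooth data, a convex control set and uniformly non-degenerate noise. Let the continuous player choose the scalar volatility of a four-dimensional Brownian motion from any interval $[\slo,\shi]$ with $0<\slo<\shi$, using controls adapted to the Brownian filtration. We construct smooth data, with an intervention cost that depends only on time and vanishes at one instant, for which the two Elliott--Kalton values differ on an open set by almost the whole range of the reward. The proof produces a closed set in space-time which every strong control leaves almost surely, although a weak control stays in it with probability close to one.

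For deterministic dynamics we find the exact substitute for the lower bound. All impulse games with non-negative costs over a given control system, auxiliary coordinates being allowed, have a value if and only if the velocity sets of the system are convex. If they are not, the two values can equal the indicators of any two nested projective sets along a segment of initial states.
\end{abstract}

\section{Introduction}

The question whether a differential game has a value goes back to Isaacs~\cite{Isaacs}. In the formulation of Elliott and Kalton~\cite{EK}, one player announces a non-anticipative strategy and the other answers with a control. The game has a value if it does not matter who announces. When both players act continuously, this holds under Isaacs' condition on the Hamiltonian, by the work of Evans and Souganidis~\cite{ES} and, for stochastic games, of Fleming and Souganidis~\cite{FS} and Buckdahn and Li~\cite{BL}.

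Games with impulse or switching controls were studied by Yong~\cite{Yong}, Tang and Hou~\cite{TH}, Cosso~\cite{Cosso} and Bayraktar, Cosso and Pham~\cite{BCP}, among others. When an impulse controller faces a continuous controller, no Isaacs condition appears. Azimzadeh~\cite{Azim} obtained a value for such games when the impulse player commits in advance to a bound on the number of interventions. Perninge~\cite{P21} removed the commitment, and allowed state-dependent costs and payoffs given by backward SDEs. His method is to solve the game with at most $k$ interventions and let $k\to\infty$. The same truncation is used in~\cite{P23,P25}.

We consider the game of~\cite{P21} with zero driver. Starting from $x\in\R^n$ at time $t$, the state follows
\begin{align}\label{eq:sde}
dX_s=a(s,X_s,\alpha_s)ds+\sigma(s,X_s,\alpha_s)dW_s
\end{align}
between the interventions of an impulse control $u=(\tau_j,\beta_j)_{1\le j\le N}$. The $j$th intervention replaces the current state $X^{j-1}_{\tau_j}$ by $\Gamma(\tau_j,X^{j-1}_{\tau_j},\beta_j)$. The impulse player maximizes, and the continuous player minimizes,
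\begin{align*}
J(t,x;u,\alpha):=\E\Big[\psi(X_T)-\sum_{j=1}^N\ell(\tau_j,X^{j-1}_{\tau_j},\beta_j)\Big|\mcF_t\Big].
\end{align*}
The lower and upper values are
\begin{align*}
V_-(t,x):=\essinf_{\alpha^S\in\mcA^S_t}\esssup_{u\in\mcU_t}J(t,x;u,\alpha^S(u)),\qquad
V_+(t,x):=\esssup_{u^S\in\mcU^S_t}\essinf_{\alpha\in\mcA_t}J(t,x;u^S(\alpha),\alpha),
\end{align*}
where $\mcA_t^S$ and $\mcU_t^S$ are the sets of non-anticipative strategies. The main result of~\cite{P21} is that $V_-=V_+$. Besides continuity, Lipschitz and growth conditions, and a condition that excludes interventions at time $T$, it assumes a fixed cost:
\begin{align}\label{eq:fixed}
\ell\ge\delta>0.
\end{align}

There are reasons to regard \eqref{eq:fixed} as technical. It enters the proof through the estimate of the truncation error and through uniqueness for the quasi-variational inequality, and that inequality is the same for both values whatever the cost. Moreover, for a single controller with a bounded reward, the truncated values converge to the value for every $\ell\ge0$. One would also like to do without \eqref{eq:fixed}, since it excludes purely proportional transaction costs.

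Our main result, Theorem~\ref{thm:main}, is that the value itself can be lost without \eqref{eq:fixed}, and that neither convexity nor non-degenerate noise prevents this. We take the simplest model of volatility uncertainty,
\begin{align}\label{eq:uvm}
dX_s=\alpha_s\,dW_s\ \text{ in }\R^4,\qquad \alpha_s\in[\slo,\shi],
\end{align}
where $0<\slo<\shi$ are arbitrary. Given $t_*\in(0,T)$ and $\epsilon\in(0,1/2)$, we find smooth $\Gamma$, $\ell$ and $\psi$, with $0\le\psi\le1$, such that
\begin{align*}
V_+\le\epsilon\qquad\text{and}\qquad V_-\ge1-\ep�silon
\end{align*}
on an open set of initial points. The cost depends only on time and is positive except at $t_*$. The data meet all other assumptions of~\cite{P21}.

The mechanism is easiest to see without noise. Let $\dot x=\pm1$ and $x(0)=0$, and let $F$ consist of $0$ and a sequence of disjoint closed intervals that shrink to $0$ from the right. Suppose the impulse player wins by intervening while $x\notin F$. Smooth data can express this, because a very weak impulse may be repeated when it is free. Every trajectory leaves $F$, so an announced strategy of the continuous player loses. But an announced strategy of the impulse player makes, against $\dot x=1$, no intervention during some period $(0,s]$. By then the opponent can reach one of the intervals, and can stay there by chattering. The players are in effect asked who can name the larger integer, as in Wald's game~\cite{Wald}.

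In \eqref{eq:uvm} there is no chattering to exploit, the state cannot be confined, and the control set is convex. The main difficulty is to find a substitute for $F$. We build an open set $G\subset[0,T]\times\R^3$ from generations of small obstacles that accumulate at time $t_*$. A control that starts at any time after $t_*$ can avoid the remaining obstacles with high probability. On the other hand, every control adapted to $W$ meets $G$ almost surely. To prove this we resample $W$ on a very short interval after $t_*$. Two copies of the state that both avoid a generation cannot move in parallel, and this magnifies their distance enough for the next generation to do the same. The effect of the resampling therefore does not tend to zero with the length of the interval, which is impossible for a functional of $W$.

As a by-product (Corollary~\ref{cor:weak}), the weak and strong formulations give different maximal probabilities of staying in a closed subset of $[0,T]\times\R^3$. For continuous rewards the two formulations are known to agree under standard assumptions~\cite{EKNJ}. Theorem~\ref{thm:main} is a statement about the strong formulation, which is the one used in~\cite{P21}. Its proof needs the volatility to be scalar, and we make no claim about dimensions below four.

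For deterministic dynamics we give a complete answer (Theorem~\ref{thm:iff}). All games over a control system have a value if and only if its velocity sets are convex. The same condition is equivalent to the convergence of the truncated values to $V_+$ in all such games, and to the Borel measurability of the values. Without it, $V_+$ and $V_-$ can be the indicators of any two nested projective sets along a segment, while all truncated values vanish there (Theorem~\ref{thm:univ}).

The closest earlier example that we know of is in~\cite[Section 4]{BCP}. It is a switching game with zero costs in which the feedback value lies below the value obtained when the switching player uses Elliott--Kalton strategies. That gap reflects the failure of Isaacs' condition and favors the player who announces a strategy. Ours has the opposite sign. Several of our tools have a history as well. Equations without strong solutions are due to Tsirelson~\cite{Ts75} and Barlow~\cite{Barlow}, and one arises from a control problem in the work of Cox and Robinson~\cite{CR}. Here we must exclude all controls that achieve an objective, and not only the solutions of one equation. The comparison of two almost identical copies of the noise follows Tsirelson~\cite{Ts97}. The gain in the exponent in Lemma~\ref{lem:profile} is the anomalous scaling of Barenblatt's equation~\cite{KPV}; see also~\cite{AZ}. Non-Borel values, and values whose measurability depends on set theory, are known in discrete-time problems with Borel data~\cite{Blackwell,MPS}.

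Section~\ref{sec:prel} contains the definitions. In Section~\ref{sec:est} we estimate the probability that the controlled diffusion meets a small obstacle. The set $G$ is constructed in Section~\ref{sec:set} and the game without a value in Section~\ref{sec:game}. Section~\ref{sec:det} treats deterministic dynamics and can be read directly after Section~\ref{sec:prel}.

\section{Preliminaries}\label{sec:prel}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mcF_s)_{0\le s\le T}$, and let $A$ and $U$ be compact metric spaces. We use the following notation.
\begin{itemize}
\item $\mcA_t$ is the set of progressively measurable $A$-valued processes on $[t,T]$. We call them \emph{strong controls}.
\item $\mcU_t$ is the set of impulse controls $u=(\tau_j,\beta_j)_{1\le j\le N}$. Here $t\le\tau_1\le\tau_2\le\cdots$ are stopping times, $N$ is the number of those that do not exceed $T$, and $\beta_j$ is $U$-valued and $\mcF_{\tau_j}$-measurable. We require that $N<\infty$ a.s.\ and that the total cost is square integrable for every $\alpha$. As in~\cite{P21}, several interventions may be made at the same time, and they are then executed in order.
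\item $\emptyset$ is the control without interventions, $[u]_k$ consists of the first $k$ interventions of $u$, and $u_\eta$ consists of those with $\tau_j\le\eta$.
\item $V^k_+$ is defined as $V_+$, with strategies that make at most $k$ interventions.
\item $C_b^\infty$ is the class of smooth functions that are bounded together with each of their derivatives.
\end{itemize}

\begin{defn}\label{def:strat}
A map $u^S:\mcA_t\to\mcU_t$ belongs to $\mcU^S_t$ if, for each stopping time $\eta$, we have $(u^S(\alpha))_\eta=(u^S(\tilde\alpha))_\eta$ a.s.\ whenever $\alpha=\tilde\alpha$ a.e.\ on $[t,\eta]$. A map $\alpha^S:\mcU_t\to\mcA_t$ belongs to $\mcA^S_t$ if, for each stopping time $\eta$, we have $\alpha^S(u)=\alpha^S(\tilde u)$ a.e.\ on $[t,\eta]$ whenever $u_\eta=\tilde u_\eta$ a.s.
\end{defn}

This is the notion used in~\cite{BL,Cosso}. In~\cite{P21} it is stated for deterministic $\eta$, but it is applied at intervention times in the proof of the truncation estimate. We also need it at stopping times.

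\begin{ass}\label{ass:data}
The coefficients $a$ and $\sigma$ are bounded, continuous and uniformly Lipschitz in $x$. The functions $\Gamma$, $\ell$ and $\psi$ are continuous, $\psi$ is bounded, and $\ell\ge0$.
\end{ass}

\section{Estimates for the controlled diffusion}\label{sec:est}

In Sections~\ref{sec:est}--\ref{sec:game} we fix $0<\slo<\shi$, take $A=[\slo,\shi]$ and $d\ge4$, and write $\bar W=(W^1,W^2,W^3)$. For $\bar x\in\R^3$ and $\alpha\in\mcA_t$ we put
\begin{align*}
\bar X_s:=\bar x+\int_t^s\alpha_r\,d\bar W_r .
\end{align*}
The constants $c,C,C_1>0$ depend only on $\slo$ and $\shi$.

A Brownian motion in $\R^3$ lies in a given ball of small radius $r$ at time one with probability of order $r^3$. The first lemma shows that control of the volatility improves the exponent.

\begin{lem}\label{lem:profile}
There are $p>3$, a Lipschitz function $\hat\alpha:\R^3\to A$ and a smooth function $g$ such that $e^{-|y|^2/(2\slo^2)}\le g(y)\le1$ and
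\begin{align}\label{eq:profile}
\hat\alpha^2\Delta g+y\cdot Dg+pg\le0\qquad\text{on }\R^3.
\end{align}
\end{lem}

\noindent\emph{Proof.} Fix $\shi^{-2}<c_1<c_2<\slo^{-2}$ and define $\kappa$ on $[0,\infty)$ by $\kappa(0)=0$ and $\kappa'(r)=c_2-(c_2-c_1)e^{-r}$. With $r=|y|^2$ and $w=r\kappa'(r)-3$, set
\begin{align*}
g(y):=e^{-\kappa(r)/2},\qquad \hat\alpha(y)^2:=\frac{1-\eta\tanh w}{\kappa'(r)}.
\end{align*}
For small $\eta>0$ the function $\hat\alpha$ takes values in $A$, and it is Lipschitz. Since $Dg=-\kappa'yg$ and $\Delta g=(\kappa'w-2r\kappa'')g$, we have
\begin{align*}
\frac{\hat\alpha^2\Delta g+y\cdot Dg+3g}{g}=(\hat\alpha^2\kappa'-1)w-2\hat\alpha^2r\kappa''=-\eta w\tanh w-2\hat\alpha^2r\kappa''.
\end{align*}
The right-hand side is negative everywhere, because $w$ and $r$ do not vanish together, and it tends to $-\infty$ with $r$. It is therefore at most $3-p$ for some $p>3$.\qed\\

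We fix $\gamma\in(0,1)$ and $\theta\in(0,1/2)$ with $\gamma p\ge3+3\theta$. An obstacle will be a ball of radius about $\rho h$ that is present for a time of about $h^2$.

\begin{lem}\label{lem:dodge}
There is an $m_0$ with the following property. Let $m\ge m_0$, $h>0$ and $\rho\in[m^{-115},1]$, and let the points of $E\subset\R^3$ be at mutual distance at least $mh$. Let $s$ be such that $[s_-,s+2h^2]\subset[t,T]$, where $s_-:=s-(m^2-2)h^2$. Then any control on $[t,s_-]$ can be continued to $[t,s+2h^2]$ in such a way that
\begin{align*}
\Prob\big[\dist(\bar X_r,E)<2\rho h\text{ for some }r\in[s-h^2,s+2h^2]\,\big|\,\mcF_{s_-}\big]\le C\rho\,m^{-3-3\theta}.
\end{align*}
\end{lem}

\noindent\emph{Proof.} We may assume that $E\ne\emptyset$ and, after scaling and shifting time, that $h=1$ and $s=0$.

Consider first a Brownian motion $Y$ with volatility $\slo$ and $Y_{-2}=y$. If it enters the ball of radius $2\rho$ about the origin during $[-1,2]$, then with probability at least $c$ it stays in the ball of radius $3\rho$ for the next $\rho^2$ units of time. The expected time spent in the latter ball during $[-1,3]$ is at most $C\rho^3e^{-|y|^2/C}$, by the Gaussian density. Hence
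\begin{align}\label{eq:hitupper}
\Prob\big[|Y_r|<2\rho\text{ for some }r\in[-1,2]\big]\le C_1\rho\,e^{-|y|^2/C_1}\le C_1\rho\,g(y/\sqrt{\tau_0}),\qquad\tau_0:=\frac{C_1}{2\slo^2}.
\end{align}

Put $r_0:=-2-m^{2\gamma}$, which exceeds $s_-$ for large $m$. Let $z$ be a measurably chosen point of $E$ nearest to $\bar X_{r_0}$. Use the constant control $\slo$ on $[s_-,r_0]$ and on $[-2,2]$. On $[r_0,-2]$ use the feedback
\begin{align*}
\alpha_r=\hat\alpha\big((\bar X_r-z)/\sqrt{\tau(r)}\big),\qquad\tau(r):=\tau_0-2-r.
\end{align*}
It is Lipschitz in the state, so it defines a strong control. By It\^o's formula and \eqref{eq:profile}, the process $\tau(r)^{-p/2}g((\bar X_r-z)/\sqrt{\tau(r)})$ is a bounded supermartingale on $[r_0,-2]$. Thus
\begin{align*}
\E\big[g((\bar X_{-2}-z)/\sqrt{\tau_0})\,\big|\,\mcF_{r_0}\big]\le\Big(\frac{\tau_0}{\tau_0+m^{2\gamma}}\Big)^{p/2}\le Cm^{-3-3\theta}.
\end{align*}
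Together with \eqref{eq:hitupper}, this gives the required bound for the obstacle at $z$.

All other points of $E$ are at distance at least $m/2$ from $\bar X_{r_0}$. To come within $2\rho$ of one of them, $\bar X$ must travel a distance $m/2-2$ in time $m^{2\gamma}+4$. By the exponential martingale inequality this has conditional probability at most $C\exp(-cm^{2-2\gamma})$, which is less than $\rho m^{-3-3\theta}$ for large $m$.\qed\\

Once the state is close to an obstacle, the control can no longer do much.

\begin{lem}\label{lem:kill}
Let $h>0$, $\rho\in(0,1]$ and $[s,s+h^2]\subset[t,T]$, and let $E\subset\R^3$ be closed. For every $\alpha\in\mcA_t$ we have, on the event $\{\dist(\bar X_s,E)\le3h\}$,
\begin{align*}
\Prob\big[\dist(\bar X_r,E)\le\rho h\text{ for some }r\in[s,s+h^2]\,\big|\,\mcF_s\big]\ge c\rho.
\end{align*}
\end{lem}

\noindent\emph{Proof.} Take $h=1$, and extend $W$ and $\alpha$ beyond $T$. The coordinates of $\bar X$ are orthogonal and have the same bracket. So $\bar X_{s+\cdot}-\bar X_s$ is a time change of a standard Brownian motion in $\R^3$ that is independent of $\mcF_s$, and the clock advances by at least $\slo^2$ during $[s,s+1]$. A Brownian motion in $\R^3$ that starts at distance $r>\rho$ from a point comes within $\rho$ of it by time $\slo^2$ with probability $(\rho/r)\,{\rm erfc}\big((r-\rho)/(\sqrt2\,\slo)\big)$. For $r\le3$ this is at least $c\rho$.\qed

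\section{A set that no strong control avoids}\label{sec:set}

\subsection{Construction of the obstacles}

We need sparse patterns with the following property: however each pattern is shifted, few points escape all of them. In the language of coding theory this is a list-decoding property, and we obtain it by the usual random choice.

\begin{lem}\label{lem:list}
Let $m$ be a sufficiently large integer, $M:=m^{61}$ and $L:=\lceil m^{3+\theta}\rceil$. There are $M\Z^3$-periodic sets $E_1,\dots,E_L\subset\Z^3$ such that:
\begin{enumerate}[i)]
\item distinct points of the same $E_i$ are at distance greater than $m$;
\item for all $k_1,\dots,k_L\in\Z^3$, the set
\begin{align*}
\{z\in\Z^3:\ |z|_\infty\le M/4\text{ and }k_i+z\notin E_i\text{ for }i=1,\dots,L\}
\end{align*}
is covered by $L$ cubes of the form $\{z:|z-z'|_\infty\le2m\}$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} Work on the torus $(\Z/M\Z)^3$ with the maximum norm. For each $i$, independently, mark the points independently with probability $\pi:=(2m+1)^{-3}$. Let $E_i$ consist of the marked points that have no other marked point within distance $m$. Then i) holds. A given point belongs to $E_i$ with probability $\pi(1-\pi)^{1/\pi-1}\ge\pi/e$, and these events are independent for points at mutual distance greater than $2m$.

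Fix $k_1,\dots,k_L$ and points $z_1,\dots,z_L$ at mutual distance greater than $2m$. The probability that $k_i+z_l\notin E_i$ for all $i$ and $l$ is at most $\exp(-L^2\pi/e)$. There are at most $M^{6L}$ such configurations, and $L\pi/e>6\log M$ for large $m$. So we can choose the sets so that this happens for none of them.

On $\{|z|_\infty\le M/4\}$ the distance on the torus is the usual one. A maximal subset of the set in ii) with mutual distances greater than $2m$ thus has fewer than $L$ points, and the cubes about these points cover the set.\qed\\

Fix $t_*\in(0,T)$, $\epsilon\in(0,1/2)$ and a large integer $m_1$. For $j\ge1$ set
\begin{gather*}
m_{j+1}:=m_j^{12},\qquad t_j:=t_*+2/m_j,\qquad h_j:=m_j^{-61},\\
L_j:=\lceil m_j^{3+\theta}\rceil\le m_j^4,\qquad B_j:=m_j^{115},\qquad\rho_j:=m_j^\theta/B_j .
\end{gather*}
We take $m_1\ge8$ so large that $t_1<T$ and that Lemmas~\ref{lem:dodge} and~\ref{lem:list} apply. Two further lower bounds on $m_1$ appear below.

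\emph{Generation $j$} has the \emph{checkpoints}
\begin{align*}
s_{j,i}:=t_{j+1}+i\,m_j^2h_j^2,\qquad i=1,\dots,B_jL_j.
\end{align*}
We divide them into $B_j$ \emph{blocks} of $L_j$ consecutive checkpoints. To the checkpoints of each block we attach, in order, the sets $h_jE_1,\dots,h_jE_{L_j}$ given by Lemma~\ref{lem:list} with $m=m_j$. Let $E_{j,i}\subset\R^3$ be the set attached to $s_{j,i}$. It is $\Z^3$-periodic. Define
\begin{align*}
K_j&:=\bigcup_i\,[s_{j,i},s_{j,i}+h_j^2]\times\{y:\dist(y,E_{j,i})\le\rho_jh_j\},\\
G_j&:=\bigcup_i\,(s_{j,i}-h_j^2,s_{j,i}+2h_j^2)\times\{y:\dist(y,E_{j,i})<2\rho_jh_j\},\qquad G:=\bigcup_{j\ge1}G_j.
\end{align*}
The set $K_j$ is closed, $G_j$ is open, and $K_j\subset G_j$. Since $B_jL_jm_j^2h_j^2\le1/m_j$, we have $G_j\subset(t_{j+1},t_j)\times\R^3$. Generations with larger index thus come earlier in time. We say that $\bar X$ \emph{meets} a set if $(s,\bar X_s)$ belongs to it for some $s$.

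\begin{prop}\label{prop:avoid}
Let $t\le t_*$, $\bar x\in\R^3$ and $l\ge1$. There is an $\alpha^l\in\mcA_t$, equal to $\slo$ on $[t,t_l]$, under which
\begin{align*}
\Prob\big[(s,\bar X_s)\in G\text{ for some }s\ge t_l\,\big|\,\mcF_{t_l}\big]\le\epsilon/2.
\end{align*}
\end{prop}

\noindent\emph{Proof.} Only the finitely many checkpoints of the generations $j<l$ matter. The time intervals that Lemma~\ref{lem:dodge} uses for them lie in $[t_l,T]$ and have disjoint interiors. We apply the lemma on each of them in turn and use $\slo$ elsewhere. The probability is then at most
\begin{align*}
\sum_{j<l}B_jL_j\,C\rho_jm_j^{-3-3\theta}\le2C\sum_{j\ge1}m_j^{-\theta},
\end{align*}
which is at most $\epsilon/2$ when $m_1$ is large.\qed

\subsection{Sensitivity to the noise}

We say that $\bar X$ makes an \emph{approach} at the checkpoint $s_{j,i}$ if $\dist(\bar X_{s_{j,i}},E_{j,i})\le3h_j$. Let $n_j$ be the number of approaches in generation $j$. The next lemma is the core of the paper.

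\begin{lem}\label{lem:core}
Let $t\le t_*$, $\bar x\in\R^3$, $\alpha\in\mcA_t$ and $k\ge1$. Then the event $\Sigma:=\{n_j\le B_j/4\text{ for all }j\ge k\}$ has probability at most $5/m_k$.
\end{lem}

\noindent\emph{Proof.} \emph{Step 1. Two copies.} Fix $l>k$. On an extension of the probability space take an independent Brownian motion $\tilde W$. Let $W'$ have the increments of $\tilde W$ on $[t_*,t_l]$ and those of $W$ elsewhere. Both $W$ and $W'$ are Brownian motions in the filtration of $(W,\tilde W)$. They are conditionally independent and identically distributed given the $\sigma$-algebra $\mcG$ generated by the increments of $W$ outside $[t_*,t_l]$.

Since $\alpha$ is a strong control, $\alpha$, $\bar X$ and $\Sigma$ are measurable functionals of $W$. Let $\alpha'$, $\bar X'$ and $\Sigma'$ be the same functionals of $W'$, and put $D:=\bar X'-\bar X$. This is a continuous martingale that vanishes up to $t_*$, and
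\begin{align*}
d\langle D^i,D^{i'}\rangle_s=\delta_{ii'}\lambda_s\,ds,\qquad
\lambda_s=\begin{cases}\alpha_s^2+(\alpha'_s)^2,&t_*<s<t_l,\\(\alpha_s-\alpha'_s)^2,&s>t_l.\end{cases}
\end{align*}
In particular, $1/|D|$ is a local martingale away from the origin. So for $0<r<R$,
\begin{align}\label{eq:transient}
\Prob\big[|D|\text{ reaches }R\text{ and later returns to }r\big]\le r/R.
\end{align}

Let $R_j:=m_j^{-4}$, let $\zeta_j$ be the first time at which $|D|=R_j$, and set
\begin{align*}
q_j:=\Prob\big[\Sigma\cap\Sigma'\cap\{\zeta_j>t_j\}\big].
\end{align*}
We show by downward induction that
\begin{align}\label{eq:induct}
q_j\le5/m_j,\qquad k\le j\le l.
\end{align}
On $(t_*,t_l)$ we have $\lambda\ge2\slo^2$. Stopping the martingale $|D|^2-3\int\lambda\,ds$ at $\zeta_l\wedge t_l$ gives
\begin{align*}
6\slo^2(t_l-t_*)\,\Prob[\zeta_l>t_l]\le R_l^2.
\end{align*}
Hence $q_l\le m_l^{-7}/(12\slo^2)\le5/m_l$ when $m_1$ is large.

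Now let $k\le j<l$ and assume \eqref{eq:induct} for $j+1$. We drop the index $j$ from $m$, $h$, $L$, $B$ and $R$.

\emph{Step 2. The copies are unlikely to be close.} For any deterministic $s\ge t_{j+1}$, the induction hypothesis and \eqref{eq:transient} give
\begin{align}\label{eq:collision}
\Prob\big[\Sigma\cap\Sigma'\cap\{|D_s|\le8mh\}\big]\le q_{j+1}+\frac{8mh}{R_{j+1}}\le5m^{-12}+8m^{-12}\le16m^{-12}.
\end{align}

\emph{Step 3. They are unlikely to pass a block in parallel.} Consider a block of generation $j$, with checkpoints $r_1<\dots<r_L$. Call it \emph{rigid} if $|D_{r_i}-D_{r_1}|\le h$ for all $i$. Call it \emph{good} if it is rigid, $|D_{r_1}|\le R$, and $\bar X'$ makes no approach in it. We claim that
\begin{align}\label{eq:good}
\Prob\big[\Sigma'\cap\{\text{the block is good}\}\big]\le4m^{-2}.
\end{align}
Let $k_i$ and $z$ be points of $\Z^3$ nearest to $\bar X_{r_i}/h$ and $D_{r_1}/h$, with a fixed rule for ties. If the block is good, then $|\bar X'_{r_i}-h(k_i+z)|\le3h$. As $\bar X'$ makes no approach, $k_i+z\notin E_i$ for all $i$. Also $|z|_\infty\le m^{57}+1\le m^{61}/4$. By Lemma~\ref{lem:list}, $z$ lies in one of $L$ cubes that depend only on $k_1,\dots,k_L$. Consequently $\bar X'_{r_1}$ lies in one of $L$ closed balls of radius $4mh$ whose centers are measurable functions of $W$.

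Define the random measure $\nu:=\Prob[\Sigma'\cap\{\bar X'_{r_1}\in\cdot\}\,|\,\mcG]$, and let
\begin{align*}
Q:=(\nu\otimes\nu)\{(y,y'):|y-y'|\le8mh\}.
\end{align*}
Every ball of radius $4mh$ has $\nu$-measure at most $\sqrt Q$. By conditional independence, $\nu$ does not change if we condition on all of $W$. So the probability in \eqref{eq:good} is at most $L\,\E\sqrt Q\le L\sqrt{\E Q}$. For the same reason, $\E Q$ is the left-hand side of \eqref{eq:collision} with $s=r_1$. Since $L\le m^4$, the claim follows.

\emph{Step 4. Counting blocks.} The martingale $D_{\cdot\wedge\zeta_j}$ is bounded by $R$, and its increments over different blocks are orthogonal. By Doob's maximal inequality, the expected number of blocks in which it moves by more than $h$ from its value at the first checkpoint is at most $R^2/h^2$. Therefore
\begin{align*}
\Prob\big[\zeta_j>t_j\text{ and at least }B/4\text{ blocks are not rigid}\big]\le\frac{4R^2}{Bh^2}=\frac4m.
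\end{align*}
On $\Sigma'$, the process $\bar X'$ makes an approach in at most $B/4$ blocks. So on the rest of $\Sigma'\cap\{\zeta_j>t_j\}$, at least $B/2$ blocks are good. By \eqref{eq:good} and Markov's inequality, this has probability at most $8m^{-2}$. Thus $q_j\le4/m+8/m^2\le5/m$, which proves \eqref{eq:induct}.

\emph{Step 5. Letting $l\to\infty$.} In this limit $W'\to W$ uniformly, almost surely, while the law of $W'$ stays fixed. By Lusin's theorem, $\Psi(W')\to\Psi(W)$ in probability for every Borel map $\Psi$ from path space to a Polish space. Hence $\Prob[\Sigma\setminus\Sigma']\to0$, and $\sup_s|D_s|\to0$ in probability. It follows that $q_k\to\Prob[\Sigma]$, and \eqref{eq:induct} gives the result.\qed

\begin{prop}\label{prop:hit}
Let $t\le t_*$, $\bar x\in\R^3$ and $\alpha\in\mcA_t$. Almost surely, $\bar X$ meets $K_j$ for infinitely many $j$.
\end{prop}

\noindent\emph{Proof.} Let $H_j$ be the event that $\bar X$ meets $K_j$. Let $O_i\in\mcF_{s_{j,i}}$ be the event that $\bar X$ makes an approach at $s_{j,i}$ and has not met $K_j$ before that time. By Lemma~\ref{lem:kill}, the probability that $\bar X$ first meets $K_j$ during $[s_{j,i},s_{j,i}+h_j^2]$ is at least $c\rho_j\Prob[O_i]$. These events are disjoint, so $\sum_i\Prob[O_i]\le1/(c\rho_j)$. On $H_j^c$, the number of $O_i$ that occur is $n_j$. Hence
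\begin{align*}
\Prob\big[H_j^c\cap\{n_j>B_j/4\}\big]\le\frac{4}{c\rho_jB_j}=Cm_j^{-\theta}.
\end{align*}
With Lemma~\ref{lem:core} we get
\begin{align*}
\Prob\Big[\bigcap_{j\ge k}H_j^c\Big]\le\frac5{m_k}+C\sum_{j\ge k}m_j^{-\theta}.
\end{align*}
The left-hand side is non-decreasing in $k$ and the right-hand side tends to zero. So the left-hand side vanishes for all $k$.\qed\\

By a \emph{weak control} we mean a filtered probability space that carries a Brownian motion $\bar W$ and an $A$-valued progressive process $\alpha$. The filtration need not be generated by a Brownian motion.

\begin{cor}\label{cor:weak}
Let $F:=([0,T]\times\R^3)\setminus G$, which is closed, and let $t\le t_*$ and $\bar x\in\R^3$. Under every strong control, $(s,\bar X_s)$ leaves $F$ almost surely. Under some weak control it stays in $F$ with probability at least $1-\epsilon/2$.
\end{cor}

\noindent\emph{Proof.} The first claim follows from Proposition~\ref{prop:hit}. For the second, the laws of $\bar X$ under the controls $\alpha^l$ are tight. The matrices $\alpha^2I$, $\alpha\in A$, form a compact convex set. So under any limit law $\bar X$ is a martingale with bracket $\int\alpha_s^2I\,ds$ for some $A$-valued $\alpha$ (see~\cite{EKNJ}), and $\bar W:=\int\alpha^{-1}d\bar X$ is a Brownian motion. The set of paths that do not meet $G_1\cup\dots\cup G_k$ is closed, and it has probability at least $1-\epsilon/2$ under $\alpha^l$ for $l>k$. The same then holds under the limit law, and we let $k\to\infty$.\qed

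\section{A game without a value}\label{sec:game}

We write $x=(\bar x,x_4)\in\R^3\times\R$. The set $U$ will be a single point, and we omit it from the notation.

\begin{thm}\label{thm:main}
Let $0<\slo<\shi$, $t_*\in(0,T)$, $\epsilon\in(0,1/2)$ and $d\ge4$. Consider the dynamics $dX^i_s=\alpha_s\,dW^i_s$, $i=1,\dots,4$, with $A=[\slo,\shi]$. There are $\Gamma$, $\ell$, $\psi$ and $R>0$ such that:
\begin{enumerate}[i)]
\item $\Gamma(t,x)-x$, $\ell$ and $\psi$ belong to $C^\infty_b$, with $|\Gamma(t,x)|\le|x|$, $\Gamma(T,x)=x$ and $0\le\psi\le1$;
\item $\ell$ depends only on time, $\ell(t_*)=0$, and $\ell(t)>0$ for $t\ne t_*$;
\item for all $t\in[0,t_*]$ and all $x$ with $|x_4|\ge R$ we have, almost surely,
\begin{align*}
V_+(t,x)\le\epsilon\qquad\text{and}\qquad V_-(t,x)\ge1-\epsilon.
\end{align*}
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} \emph{The data.} Choose smooth functions $\phi_j:[0,T]\times\R^3\to[0,1]$ that are $\Z^3$-periodic in space, equal to one on $K_j$ and zero outside $G_j$. Choose $\epsilon_j\in(0,2^{-j}]$ so small that $\phi:=\sum_j\epsilon_j\phi_j$ belongs to $C_b^\infty$. Set
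\begin{align*}
\Gamma(t,x):=\big(\bar x,\;x_4-\phi(t,\bar x)\tanh x_4\big),\qquad\psi(x):=e^{-x_4^2/\Lambda},\qquad\Lambda:=(1+\shi^2T)/\epsilon.
\end{align*}
Let $\ell$ be a smooth function that satisfies ii) and $\ell\le\epsilon_j/j$ on $[t_{j+1},t_j]$ for every $j$. One is obtained by summing a smooth, locally finite partition of unity on $[0,T]\setminus\{t_*\}$ with small positive coefficients. Then i) and ii) hold.

Interventions never affect the first three coordinates, which form the process $\bar X$ of the previous sections. An intervention made while $(s,\bar X_s)\notin G$ does not affect the state at all. Choose $R$ with $e^{-R^2/(4\Lambda)}+4\shi^2T/R^2\le\epsilon/2$. By Chebyshev's inequality, for $|x_4|\ge R$ and any $\alpha\in\mcA_t$,
\begin{align}\label{eq:idle}
J(t,x;\emptyset,\alpha)\le\epsilon/2.
\end{align}

\emph{The bound on $V_+$.} Fix $u^S\in\mcU^S_t$ and let $\alpha^0\equiv\slo$. Let $Z_l$ be the event that $u^S(\alpha^0)$ has an intervention in $(t_*,t_l]$. These events decrease to a null set, because the number of interventions is finite.

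The control $\alpha^l$ of Proposition~\ref{prop:avoid} equals $\alpha^0$ on $[t,t_l]$. So $u^S(\alpha^l)$ and $u^S(\alpha^0)$ have the same interventions up to time $t_l$. Suppose that $Z_l$ does not occur and that $\bar X$ does not meet $G$ from time $t_l$ on. As $G$ has no points with $s\le t_*$, no intervention then affects the state. Using $0\le\psi\le1$, $\ell\ge0$ and \eqref{eq:idle}, we obtain
\begin{align*}
J(t,x;u^S(\alpha^l),\alpha^l)\le\Prob[Z_l|\mcF_t]+\epsilon/2+\epsilon/2.
\end{align*}
Letting $l\to\infty$ gives $V_+(t,x)\le\epsilon$.

\emph{The bound on $V_-$.} Fix $\alpha^S\in\mcA^S_t$, and let $X^0=(\bar X^0,X^{0,4})$ be the state under $\emptyset$ and $\alpha^S(\emptyset)$. For $k\le l$, let $\tau$ be the first time at which $(s,\bar X^0_s)$ belongs to the closed set $K_k\cup\dots\cup K_l$, with $\tau=\infty$ if there is none.

On $K_j$, an intervention reduces $|x_4|$ by at least $\epsilon_j/2$ as long as $|x_4|\ge1$. So at most $2|x_4|/\epsilon_j$ simultaneous interventions bring the last coordinate into $[-1,1]$, at a total cost of at most $2|x_4|/j$. Let $u$ intervene only at time $\tau$, and as many times as are needed to bring $X^{0,4}_\tau$ into $[-1,1]$. Its total cost is at most $(2/k)\sup_s|X^{0,4}_s|$, so $u\in\mcU_t$.

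Stopping times of the Brownian filtration are predictable, and $\tau>t$. Hence there are stopping times $\eta_i<\tau\wedge T$ that increase to $\tau\wedge T$. Since $u_{\eta_i}=\emptyset$, Definition~\ref{def:strat} gives $\alpha^S(u)=\alpha^S(\emptyset)$ a.e.\ on $[t,\tau\wedge T]$. On $\{\tau<\infty\}$, the state under $u$ and $\alpha^S(u)$ is therefore $X^0_\tau$ when the interventions begin, and its last coordinate lies in $[-1,1]$ when they end. As $\psi(x)\ge1-x_4^2/\Lambda$, on this event
\begin{align*}
\E[\psi(X_T)|\mcF_\tau]\ge1-(1+\shi^2T)/\Lambda=1-\epsilon.
\end{align*}
Consequently,
\begin{align*}
J(t,x;u,\alpha^S(u))\ge(1-\epsilon)\Prob[\tau<\infty|\mcF_t]-\frac2k\big(|x_4|+2\shi\sqrt T\big).
\end{align*}
By Proposition~\ref{prop:hit}, $\Prob[\tau<\infty|\mcF_t]\to1$ a.s.\ as $l\to\infty$. Letting then $k\to\infty$ gives $V_-(t,x)\ge1-\epsilon$.\qed

\begin{rem}
The bound on $V_+$ holds for every non-negative cost. For each $\delta>0$, the game with cost $\ell+\delta$ has a value by~\cite{P21}, and this value is at most $\epsilon$ at the points in iii). The lower value thus jumps by at least $1-2\epsilon$ at $\delta=0$.
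\end{rem}

\begin{rem}
With the proportional cost $\lambda|\Gamma(t,x)-x|$ in place of $\ell$, the control $u$ above costs at most $\lambda|X^{0,4}_\tau|$. The proof then gives $V_+\le\epsilon$ and $V_-\ge1-\epsilon-\lambda(|x_4|+\shi\sqrt T)$ at the points in iii). For small $\lambda>0$ this game has no value either.
\end{rem}

\section{Games with deterministic dynamics}\label{sec:det}

In this section there is no Brownian motion. Controls are deterministic, and Definition~\ref{def:strat} applies with constant $\eta$. A \emph{system} is a function $a:[0,T]\times\R^n\times A\to\R^n$ as in Assumption~\ref{ass:data}. It is \emph{convex} if $a(t,x,A)$ is convex for all $(t,x)$.

\begin{defn}
A \emph{game over $a$} is a game that satisfies Assumption~\ref{ass:data} and has a state $(x,x')\in\R^{n+n'}$, for some $n'\ge0$, with dynamics
\begin{align*}
\dot x=a(s,x,\alpha_s),\qquad\dot x'=a'(s,x,x').
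\end{align*}
The set $U$ and the functions $a'$, $\Gamma$, $\ell$ and $\psi$ are otherwise arbitrary.
\end{defn}

\subsection{Convex systems}

\begin{lem}\label{lem:order}
In every deterministic game, $V_+\le V_-$.
\end{lem}

\noindent\emph{Proof.} Given $u^S$ and $\alpha^S$, it suffices to find a pair with $u=u^S(\alpha)$ and $\alpha=\alpha^S(u)$. Start with $u^0=\emptyset$. Suppose that $u^j$ has $j$ interventions and that $u^S(\alpha^j)$ begins with $u^j$, where $\alpha^j:=\alpha^S(u^j)$. If $u^S(\alpha^j)=u^j$, we are done. Otherwise set $u^{j+1}:=[u^S(\alpha^j)]_{j+1}$, with last intervention at $\tau_{j+1}$. Then $\alpha^{j+1}=\alpha^j$ a.e.\ on $[t,\tau_{j+1}]$, so $u^S(\alpha^{j+1})$ begins with $u^{j+1}$.

If this never stops, take a control $\alpha$ that agrees a.e.\ with $\alpha^j$ on $[t,\tau_{j+1}]$ for every $j$. Then $u^S(\alpha)$ begins with every $u^j$ and has infinitely many interventions, which is impossible.\qed

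\begin{prop}\label{prop:convex}
In every game over a convex system, $V_-=V_+=\sup_kV^k_+$, and this function is lower semicontinuous.
\end{prop}

\noindent\emph{Proof.} The dynamics of the whole state form a convex system, so we may write $x$ for the whole state. Let $\mcM v(t,x):=\sup_{b\in U}\{v(t,\Gamma(t,x,b))-\ell(t,x,b)\}$. With $X$ the trajectory from $(t,x)$ under $\alpha$ and without interventions, define
\begin{align*}
v^0(t,x):=\inf_\alpha\psi(X_T),\qquad v^{k+1}(t,x):=\inf_\alpha\max\Big\{\psi(X_T),\max_{t\le s\le T}\mcM v^k(s,X_s)\Big\}.
\end{align*}
The trajectory depends on $(t,x)$ continuously, uniformly in $\alpha$. By induction the $v^k$ are continuous, uniformly bounded and non-decreasing in $k$. So $v:=\sup_kv^k$ is lower semicontinuous.

The impulse player can secure $v^k$ with $k$ interventions. This is clear for $k=0$. For $k+1$, wait until the first time $s$ with $\mcM v^k(s,X_s)\ge v^{k+1}(t,x)$, make an intervention that attains $\mcM v^k$, and continue with the strategy for $k$. If there is no such time, then $\psi(X_T)\ge v^{k+1}(t,x)$. Thus $v\le\sup_kV^k_+\le V_+$.

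By Filippov's theorem~\cite{Fil}, the trajectories of a convex system from $(t,x)$ form a compact subset of $C([t,T])$. Those with $\psi(X_T)\le v(t,x)$ and $\max_s\mcM v^k(s,X_s)\le v(t,x)$ form a non-empty compact set that decreases with $k$. A trajectory in the intersection gives a control $\alpha^{t,x}$ with
\begin{align*}
\psi(X_T)\le v(t,x),\qquad v(s,\Gamma(s,X_s,b))-\ell(s,X_s,b)\le v(t,x)\quad\text{for all }s\in[t,T],\ b\in U.
\end{align*}
Let the continuous player use $\alpha^{t,x}$, and after each intervention switch to the control associated with the new time and state. This strategy is non-anticipative. Adding the inequalities over the finitely many interventions shows that the payoff is at most $v(t,x)$. Hence $V_-\le v$, and Lemma~\ref{lem:order} completes the proof.\qed

\subsection{Non-convex systems}

Suppose now that $a$ is not convex. A closed set that contains all its midpoints is convex. So there are $\alpha_1,\alpha_2\in A$ and a point $(t_0,x_0)$ such that
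\begin{align*}
\bar a:=\tfrac12a(\cdot,\cdot,\alpha_1)+\tfrac12a(\cdot,\cdot,\alpha_2)\qquad\text{satisfies}\qquad\bar a(t_0,x_0)\notin a(t_0,x_0,A).
\end{align*}
By continuity the same holds near $(t_0,x_0)$, so we may assume that $t_0<T$. Since $a$ is bounded, there is a $t'\in(t_0,T)$ for which the first of the following facts holds. The second is the usual averaging principle.
\begin{enumerate}[(A)]
\item No trajectory from $(t_0,x_0)$ solves $\dot x=\bar a(s,x)$ on a non-degenerate subinterval of $[t_0,t']$.
\item From any initial point, alternating quickly between $\alpha_1$ and $\alpha_2$ gives trajectories that converge uniformly to the solution of $\dot x=\bar a(s,x)$.
\end{enumerate}

\begin{lem}\label{lem:safe}
Let $t''\in(t_0,t')$. There are a closed set $F\subset[t_0,T]\times\R^n$, times $s_k\downarrow t_0$ in $(t_0,t'')$ and controls $\alpha^0,\alpha^1,\dots$ such that:
\begin{enumerate}[i)]
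\item every trajectory from $(t_0,x_0)$ is outside $F$ at some time in $(t_0,t'')$;
\item for $k\ge1$ we have $\alpha^k=\alpha^0$ on $[t_0,s_k]$, and the trajectory of $\alpha^k$ stays in $F$ during $[s_k,t'']$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} Let $\varrho(s,x)$ be the distance from $x_0$ to the value at time $t_0$ of the solution of $\dot x=\bar a$ through $(s,x)$. This function is continuous, and it is constant along such solutions. Take any control $\alpha^0$, with trajectory $X^0$. By (A) there are times $s_k\downarrow t_0$ such that the numbers $r_k:=\varrho(s_k,X^0_{s_k})$ satisfy $0<r_{k+1}\le r_k/4$. Set
\begin{align*}
F:=\Big\{(s,x):\varrho(s,x)\in\{0\}\cup\bigcup_k[3r_k/4,5r_k/4]\Big\}.
\end{align*}
Then ii) follows from (B). The intervals are disjoint, so along a trajectory from $(t_0,x_0)$ that stays in $F$ during $(t_0,t'')$, the function $\varrho$ vanishes. This contradicts (A) and proves i).\qed\\

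Recall that the projective sets are obtained from the Borel sets by taking projections and complements finitely many times. Analytic sets are the projections of $G_\delta$ sets along a factor $[0,1]$. It follows (see~\cite[Sections 14 and 37]{Kechris}) that for each projective $S\subset[0,1]^2$ there are an $m\ge1$ and a $G_\delta$ set $H\subset\R^{2m+1}$ with
\begin{align}\label{eq:prenex}
p\in S\iff\exists b_1\,\forall c_1\,\exists b_2\cdots\forall c_{m-1}\,\exists b_m:\ (p,b_1,c_1,\dots,c_{m-1},b_m)\in H
\end{align}
for all $p\in[0,1]^2$, where the quantifiers range over $[0,1]$.

\begin{thm}\label{thm:univ}
Let $a$ be a non-convex system and let $S_+\subset S_-\subset[0,1]$ be projective. There are a game over $a$ and a segment $\lambda\mapsto{\bf x}_\lambda$, $\lambda\in[0,1]$, of initial states such that
\begin{align*}
V_+(t_0,{\bf x}_\lambda)={\bf 1}_{S_+}(\lambda),\qquad V_-(t_0,{\bf x}_\lambda)={\bf 1}_{S_-}(\lambda),\qquad V^k_+(t_0,{\bf x}_\lambda)=0\ \text{ for all }k.
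\end{align*}
Here $\ell=0$, the functions $\psi$ and $\Gamma$ are smooth, and $\Gamma$ leaves the state unchanged outside a bounded set. If $a$ is smooth in $(t,x)$, then $a'$ is smooth.
\end{thm}

\noindent\emph{Proof.} \emph{Step 1. An open set.} Apply \eqref{eq:prenex} to the projective set
\begin{align*}
S:=\{(\lambda,y)\in[0,1]^2:\ \lambda\in S_+,\text{ or }\lambda\in S_-\text{ and }y>0\}.
\end{align*}
Write $H=\bigcap_kH_k$ with open sets $H_1\supset H_2\supset\cdots$. Let $O$ be the set of $(p,b,e)\in\R^2\times\R^m\times(0,\infty)^m$ such that, with $c_i:=\sin^2(1/e_i)$,
\begin{align*}
(p,b_1,c_1,\dots,c_{m-1},b_m)\in H_k\quad\text{for some }k>1/e_m.
\end{align*}
This set is open. If the tuple on the left belongs to $H$, then $(p,b,e)\in O$ for all $e_m>0$. If it does not, then $(p,b,e)\notin O$ for all small $e_m>0$.

Let two players choose $b_1\in[0,1]$, $e_1>0$, \dots, $b_m\in[0,1]$, $e_m>0$ in turn. Every $c\in[0,1]$ equals $\sin^2(1/e)$ for arbitrarily small $e>0$. So \eqref{eq:prenex} has the following consequences. If $p\in S$, the first player has a rule that ensures $(p,b,e)\in O$. If $p\notin S$, the second player has a rule that ensures $(p,b,e)\notin O$, even if she may only use numbers below positive thresholds that depend on the past.

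\emph{Step 2. The game.} Choose disjoint open subintervals
\begin{align*}
I_0=(t_0,t''),\ I_1,\ I'_1,\ \dots,\ I_m,\ I'_m,\ I_{m+1}
\end{align*}
of $(t_0,t')$, in this order. Let $\chi_i$ be a smooth probability density that is positive exactly on $I'_i$. Let $\kappa_i$ be smooth, with values in $[0,1]$, zero outside $I_i$ and one at its midpoint. Every open set is the positivity set of a smooth $[0,1]$-valued function. Take such functions $\phi_0$ for $(I_0\times\R^n)\setminus F$, with $F$ from Lemma~\ref{lem:safe}, and $\phi$ for $O$.

The auxiliary coordinates are $\lambda,y,w,b_i,\nu_i\in\R$ and $z,\mu_i\in\R^n$, for $1\le i\le m$. The state ${\bf x}_\lambda$ has $x=z=x_0$, the given $\lambda$, and all other coordinates zero. Between interventions,
\begin{align*}
\dot z=\bar a(s,x),\qquad\dot\mu_i=\chi_i(s)(x-z),\qquad\dot\nu_i=\chi_i(s)|x-z|^2,
\end{align*}
and $\lambda$, $y$, $w$ and the $b_i$ are constant. Put $e_i:=\nu_i-|\mu_i|^2$ and $p:=(\lambda,y)$. An intervention $\beta\in U:=[0,1]$ at time $s$ acts by
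\begin{align*}
y\mapsto y+\phi_0(s,x)(1-y),\qquad b_i\mapsto b_i+\kappa_i(s)(\beta-b_i),\qquad w\mapsto w+\kappa_{m+1}(s)\phi(p,b,e)(1-w),
\end{align*}
and leaves the other coordinates unchanged. The coordinates $y$, $b_i$ and $w$ stay in $[0,1]$. We take $\ell=0$ and a bounded smooth $\psi$ that equals $w$ for $w\in[0,1]$. The states that can be reached from the segment form a bounded set. Outside a neighborhood of it we cut off $a'$ and the displacement caused by $\Gamma$.

\emph{Step 3. The moves.} After $I'_i$, the number $e_i$ is the variance of $x-z$ with respect to the density $\chi_i$. It is positive by (A). By (B), the continuous player can make it arbitrarily small, from any state at the beginning of $I'_i$. Any two controls on $I'_i$ are joined by the family of controls that switch from one to the other at a variable time, and $e_i$ is continuous along this family. So she can give $e_i$ any sufficiently small positive value.

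The impulse player can give $b_i$ any value in $[0,1]$ at the midpoint of $I_i$, and $b_i$ is frozen after $I_i$. The coordinate $y$ is frozen after $I_0$. It is then positive exactly when some intervention in $I_0$ was made outside $F$. Finally, if $(p,b,e)\in O$, finitely many interventions at the midpoint of $I_{m+1}$ bring $w$ as close to one as desired. If $(p,b,e)\notin O$, then $w$ stays zero.

The rules of Step 1 thus become non-anticipative strategies for the play after $I_0$. They can also be used to answer an announced strategy. The answer is then built one interval at a time, which is possible because a later choice does not change the earlier play. In both cases, the impulse player can get a payoff arbitrarily close to one if $p\in S$, and the continuous player can hold it to zero if $p\notin S$.

\emph{Step 4. The values.} If $\lambda\in S_+$, then $p\in S$ for every $y$, so $V_+=V_-=1$. If $\lambda\notin S_-$, then $p\notin S$ for every $y$, so $V_+=V_-=0$.

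Let $\lambda\in S_-\setminus S_+$. Given $\alpha^S$, the impulse player intervenes at a time in $I_0$ at which the trajectory of $\alpha^S(\emptyset)$ is outside $F$. This makes $y>0$, so $V_-=1$. Given $u^S$, choose $k$ such that $u^S(\alpha^0)$ has no intervention in $(t_0,s_k]$, and let the continuous player use $\alpha^k$ on $I_0$. Then $y=0$, so $V_+=0$.

With at most $k$ interventions, the final value of $w$ is at most $k\phi(p,b,e)$. The function $\phi$ vanishes for $e_m=0$, so it tends to zero with $e_m$, uniformly on bounded sets. By (B), one control makes $e_m$ as small as we like, whatever the interventions. Hence $V^k_+=0$.\qed

\begin{thm}\label{thm:iff}
For a system $a$, the following are equivalent:
\begin{enumerate}[i)]
\item $a(t,x,A)$ is convex for all $(t,x)$;
\item $V_-=V_+$ in every game over $a$;
\item $V^k_+\to V_+$ pointwise in every game over $a$;
\item $V_-$ and $V_+$ are Borel functions in every game over $a$.
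\end{enumerate}
\end{thm}

\noindent\emph{Proof.} By Proposition~\ref{prop:convex}, i) implies the other three statements. If i) fails, apply Theorem~\ref{thm:univ}. The choice $S_+=\emptyset$, $S_-=[0,1]$ violates ii), and $S_+=S_-=[0,1]$ violates iii). Taking for $S_+=S_-$ an analytic set that is not Borel violates iv).\qed

\begin{rem}
In G\"odel's constructible universe there is a projective subset of $[0,1]$ that is not Lebesgue measurable~\cite[Chapter 25]{Jech}. Apply Theorem~\ref{thm:univ} to it with the system $\dot x=\pm1$. It follows that, if ZFC is consistent, it cannot prove that the values of smooth impulse games without a fixed cost are universally measurable.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AZ}
S.~N. Armstrong and O.~Zeitouni.
Local asymptotics for controlled martingales.
{\em Ann. Appl. Probab.}, 26:1467--1494, 2016.

\bibitem{Azim}
P.~Azimzadeh.
A zero-sum stochastic differential game with impulses, precommitment, and unrestricted cost functions.
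{\em Appl. Math. Optim.}, 79:483--514, 2019.

\bibitem{Barlow}
M.~T. Barlow.
One dimensional stochastic differential equations with no strong solution.
{\em J. London Math. Soc.}, 26:335--347, 1982.

\bibitem{BCP}
E.~Bayraktar, A.~Cosso, and H.~Pham.
Robust feedback switching control: dynamic programming and viscosity solutions.
{\em SIAM J. Control Optim.}, 54:2594--2628, 2016.

\bibitem{Blackwell}
D.~Blackwell.
Discounted dynamic programming.
{\em Ann. Math. Statist.}, 36:226--235, 1965.

\bibitem{BL}
R.~Buckdahn and J.~Li.
Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations.
{\em SIAM J. Control Optim.}, 47:444--475, 2008.

\bibitem{Cosso}
A.~Cosso.
Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities.
{\em SIAM J. Control Optim.}, 51:2102--2131, 2013.

\bibitem{CR}
A.~M.~G. Cox and B.~A. Robinson.
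SDEs with no strong solution arising from a problem of stochastic control.
{\em Electron. J. Probab.}, 28, 2023.

\bibitem{EKNJ}
N.~El Karoui, D.~H. Nguyen, and M.~Jeanblanc-Picqu\'e.
Compactification methods in the control of degenerate diffusions: existence of an optimal control.
{\em Stochastics}, 20:169--219, 1987.

\bibitem{EK}
R.~J. Elliott and N.~J. Kalton.
{\em The existence of value in differential games}.
Mem. Amer. Math. Soc. 126, 1972.

\bibitem{ES}
L.~C. Evans and P.~E. Souganidis.
Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations.
{\em Indiana Univ. Math. J.}, 33:773--797, 1984.

\bibitem{Fil}
A.~F. Filippov.
On certain questions in the theory of optimal control.
{\em J. SIAM Control}, 1:76--84, 1962.

\bibitem{FS}
W.~H. Fleming and P.~E. Souganidis.
On the existence of value functions of two-player, zero-sum stochastic differential games.
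{\em Indiana Univ. Math. J.}, 38:293--314, 1989.

\bibitem{Isaacs}
R.~Isaacs.
{\em Differential Games}.
Wiley, New York, 1965.

\bibitem{Jech}
T.~Jech.
{\em Set Theory}.
Springer, Berlin, 3rd edition, 2003.

\bibitem{KPV}
S.~Kamin, L.~A. Peletier, and J.~L. V\'azquez.
On the Barenblatt equation of elasto-plastic filtration.
{\em Indiana Univ. Math. J.}, 40:1333--1362, 1991.

\bibitem{Kechris}
A.~S. Kechris.
{\em Classical Descriptive Set Theory}.
Springer, New York, 1995.

\bibitem{MPS}
A.~Maitra, R.~Purves, and W.~Sudderth.
Leavable gambling problems with unbounded utilities.
{\em Trans. Amer. Math. Soc.}, 320:543--567, 1990.

\bibitem{P21}
M.~Perninge.
Zero-sum stochastic differential games of impulse versus continuous control by FBSDEs.
arXiv:2112.09350, 2021.

\bibitem{P23}
M.~Perninge.
Optimal stopping of BSDEs with constrained jumps and related zero-sum games.
arXiv:2308.16504, 2023.

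\bibitem{P25}
M.~Perninge.
Zero-sum stochastic differential games of impulse control with random intervention costs.
arXiv:2505.07666, 2025.

\bibitem{TH}
S.~Tang and S.~Hou.
Switching games of stochastic differential systems.
{\em SIAM J. Control Optim.}, 46:900--929, 2007.

\bibitem{Ts75}
B.~Tsirelson.
An example of a stochastic differential equation having no strong solution.
{\em Theory Probab. Appl.}, 20:416--418, 1975.

\bibitem{Ts97}
B.~Tsirelson.
Triple points: from non-Brownian filtrations to harmonic measures.
{\em Geom. Funct. Anal.}, 7:1096--1142, 1997.

\bibitem{Wald}
A.~Wald.
Generalization of a theorem by v.~Neumann concerning zero sum two person games.
{\em Ann. of Math.}, 46:281--286, 1945.

\bibitem{Yong}
J.~Yong.
Zero-sum differential games involving impulse controls.
{\em Appl. Math. Optim.}, 29:243--261, 1994.

\end{thebibliography}
\end{document}
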